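# Kernel Learning and Metric Learning: Equivalence by a Change of Sign

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper concerns the theorem of Jain, Kulis and Dhillon that learning a kernel matrix with a spectral regularizer is equivalent to learning a linear transformation of feature space. We give a short proof, whose one substantive step is to change the sign of an off-diagonal block. It uses no convexity, duality or matrix inequality. The original statement needs a qualification, since its conclusion forces the optimal transformation to be unique. We assume only this, and so prove the statement in every instance in which it is true. We then treat problems with several optimal solutions. Here one dimension count shows that the solutions of the two problems correspond, for all convex regularizers and also for the rank. We show that the class of regularizers covered cannot be enlarged.

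## 1 Introduction

A kernel matrix learned from side-information describes only the training points. Jain, Kulis and Dhillon [1, Theorem 1] showed how to extend it to new points. For a spectral regularizer, the learned matrix comes from a kernel function $\phi(x)^TW\phi(y)$, where $W$ solves a metric learning problem and has the explicit form $\alpha I+\Phi S\Phi^T$.

In this paper, we give a simpler proof of that result. In a basis adapted to the data, the constraints see only the upper left block of $W$. Negating the off-diagonal blocks changes neither that block nor the eigenvalues. A unique optimum is therefore block diagonal, and the theorem can be read off.

The statement in [1] relates *any* optimal solution of one problem to *any* optimal solution of the other. This is impossible if there are two optimal matrices $W$. In that case one can still ask whether each optimal solution of either problem yields an optimal solution of the other. We prove this as well, with no uniqueness assumption, for exactly those regularizers for which it always holds. Both proofs are self-contained given the spectral theorem for symmetric matrices.

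**Related Work:** Earlier arguments fall into three groups. The first group proves a representer lemma for $W$, substitutes the resulting form into the objective, and simplifies. This is the plan outlined in [1] and followed in [2, Lemma 4.3 and Theorem 4.2]; the survey [3, Appendix A] also gives a representer theorem proof. For the LogDet regularizer, [2, Section 3] compares Lagrangian duals and applies the Sherman-Morrison-Woodbury formula. We choose orthonormal coordinates first, as in the "KPCA trick" of [4]. The substitution then becomes one block product, and the sign change replaces the representer lemma.

The second group uses symmetry. The idea that orthogonal invariance and uniqueness force a matrix parameter to be expressible through the data is due to Warmuth, Kotłowski and Zhou [5], who characterize kernelizable algorithms. This is the closest antecedent of our Theorem 1. We need one reflection on one problem instance, and minimality at $\alpha$ does the rest. The same reflection appears in the standard proof of the pinching inequality [6]. Pinching gives another route to the theorem, but that route applies only to convex regularizers and relies on the convexity of trace functions.

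The third group projects onto the span of the data. Representer theorems of this kind are known for nondecreasing spectral penalties, which is the case $\alpha=0$ [7–9]; see [10] for a recent use in metric learning. Our Theorem 2 follows this idea but allows any $\alpha$, as LogDet requires. Its dimension count is the classical one behind the Courant-Fischer and Cauchy interlacing theorems [11], and we write it out in full. Necessary and sufficient conditions for other representer theorems appear in [12, 13].

The ingredients are thus known. Our contribution is the short derivation of the whole equivalence, together with its exact range of validity.

## 2 Learning Framework

Let $\Phi=[\phi(x_1),\dots,\phi(x_n)]\in\mathbb R^{d\times n}$ hold the mapped training points, let $\kappa(x,y)=\phi(x)^T\phi(y)$, and let $K=\Phi^T\Phi\succ0$. The two problems of [1] are the kernel matrix learning problem

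$$\min_{K_W\succeq0}\ f(K^{-1/2}K_WK^{-1/2})\quad\text{s.t.}\quad g_i(K_W)\le b_i,\ \ 1\le i\le m,\tag{1}$$

and the linear transformation learning problem

$$\min_{W\succeq0}\ f(W)\quad\text{s.t.}\quad g_i(\Phi^TW\Phi)\le b_i,\ \ 1\le i\le m.\tag{2}$$

An *optimal solution* is a feasible point at which the objective is finite and minimal. We take $d$ finite in the main text and treat infinite-dimensional feature spaces in the supplementary material.

### 2.1 Examples of Regularizers and Constraints

The regularizers in [1] include $\frac12\|A-I\|_F^2$, $\operatorname{tr}A-\log\det A$, $\|A\|_F^2$, the trace, the rank, and constants. Typical constraints bound learned distances or similarities. We allow the $g_i$ to be arbitrary functions.

Our proofs only ever replace $W$ by a matrix with the same value of $\Phi^TW\Phi$. Slack variables, and loss terms that depend on $W$ through this matrix, can therefore be carried along unchanged.

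## 3 Analysis

We first fix the class of regularizers.

**Definition 3.1.** *A function $f$ on positive semidefinite matrices is a **spectral function** if $f(A)=\sum_kf_s(\lambda_k)$ for some $f_s:[0,\infty)\to\mathbb R\cup\{+\infty\}$, where the $\lambda_k$ are the eigenvalues of $A$.*

The value $+\infty$ accommodates LogDet. Throughout, $\alpha$ is a global minimizer of $f_s$ on $[0,\infty)$, with $f_s(\alpha)$ finite. This agrees with the usage in [1], where the trace has $\alpha=0$. We define the *lift* of a kernel matrix by

$$L(K_W)=\alpha I+\Phi S\Phi^T,\qquad S=K^{-1}(K_W-\alpha K)K^{-1}.$$

### 3.1 Learning Linear Transformation Kernels

The following is Theorem 1 of [1], with its implicit hypothesis made explicit.

**Theorem 1.** *Let $K\succ0$, let $f$ be any spectral function, and let $\alpha$ be a global minimizer of $f_s$. If (2) has a unique optimal solution $W^*$, then (1) has a unique optimal solution $K_W^*$, and*

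$$W^*=L(K_W^*),\qquad K_W^*=\Phi^TW^*\Phi.\tag{3}$$

*Conversely, if both problems have optimal solutions and every pair of them satisfies (3), then the optimal solution of (2) is unique.*

The converse shows that the uniqueness hypothesis excludes no case in which the original statement is true.

**Proof.** *Step 1: coordinates.* The columns of $\Phi K^{-1/2}$ are orthonormal. Extend them to an orthonormal basis of $\mathbb R^d$. In this basis, write

$$\Phi=\begin{pmatrix}K^{1/2}\\0\end{pmatrix},\qquad W=\begin{pmatrix}A&B\\B^T&C\end{pmatrix},\qquad\text{and put}\quad\widehat W=\begin{pmatrix}A&0\\0&\alpha I\end{pmatrix}.$$

Block multiplication gives

$$\Phi^TW\Phi=K^{1/2}AK^{1/2},\qquad L(K_W)=\begin{pmatrix}K^{-1/2}K_WK^{-1/2}&0\\0&\alpha I\end{pmatrix}.$$

Thus the constraints $g_i$ see only $A$, and $\widehat W=L(\Phi^TW\Phi)$ is feasible whenever $W$ is. Moreover, *problem (1) is problem (2) restricted to the matrices with $W=\widehat W$*. Indeed, $L$ and $W\mapsto\Phi^TW\Phi$ are mutually inverse maps between these two feasible sets, and the objectives differ by the constant $(d-n)f_s(\alpha)$.

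*Step 2: a change of sign.* Let $W=W^*$. Replacing $B$ by $-B$ is conjugation by the orthogonal matrix $\operatorname{diag}(I,-I)$. It preserves $A$ and the eigenvalues of $W$, so it produces an optimal solution. By uniqueness, $B=0$. Since $\alpha$ minimizes $f_s$,

$$f(W)=f(A)+f(C)\ \ge\ f(A)+(d-n)f_s(\alpha)=f(\widehat W).$$

By uniqueness again, $W=\widehat W$. So $W^*$ is also the unique optimal solution of the restricted problem, and Step 1 gives (3).

For the converse, fix one optimal $K_W^*$. By (3), every optimal solution of (2) equals $L(K_W^*)$. ∎

As observed in [1], it follows that the learned kernel can be evaluated at new points:

$$\phi(x)^TW^*\phi(y)=\alpha\kappa(x,y)+\sum_{i,j=1}^nS^*_{ij}\,\kappa(x,x_i)\,\kappa(x_j,y),\qquad S^*=K^{-1}(K_W^*-\alpha K)K^{-1}.$$

**Example 1 [Failure of the unqualified statement]:** Take $d=2$, $n=1$, $\Phi=(1,0)^T$, the constraint $K_W=1$, and

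$$f_s(t)=t^2\big((t-2)^2+\tfrac14\big).$$

The only global minimizer is $\alpha=0$. Both problems have optimal solutions, since $f_s$ is continuous and tends to infinity. The lift $L(1)=\operatorname{diag}(1,0)$ has cost $5/4$. The all-ones matrix is feasible and has eigenvalues $2$ and $0$, so its cost is $1$. Hence *no* optimal solution of (2) satisfies (3).

### 3.2 Multiple Optimal Solutions

We now drop uniqueness. Example 1 shows that some condition on $f_s$ is then needed.

**Definition 3.2.** *The function $f_s$ is **unimodal** about $\alpha$ if $f_s(\mu)\le f_s(\lambda)$ whenever $\mu$ lies between $\alpha$ and $\lambda$, endpoints included. It is **strictly unimodal** if, in addition, the inequality is strict whenever $\mu\ne\lambda$ and $f_s(\lambda)<\infty$.*

Every convex $f_s$ minimized at $\alpha$ is unimodal, because for $0\le t\le1$,

$$f_s((1-t)\alpha+t\lambda)\le(1-t)f_s(\alpha)+tf_s(\lambda)\le f_s(\lambda).$$

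The same inequalities show that it is strictly unimodal if $\alpha$ is its only minimizer, and in particular if it is strictly convex.

**Theorem 2.** *Let $K\succ0$ and let $f_s$ be unimodal about $\alpha$.*

*(a) If $K_W^*$ is optimal for (1), then $L(K_W^*)$ is optimal for (2). If $W^*$ is optimal for (2), then $\Phi^TW^*\Phi$ is optimal for (1).*

*(b) If $f_s$ is strictly unimodal, then every optimal $W^*$ equals $L(\Phi^TW^*\Phi)$. Thus (3) is a bijection between the two sets of optimal solutions.*

The idea is that passing from $W$ to $\widehat W$ moves each eigenvalue toward $\alpha$.

**Proof.** By Step 1 above, it suffices to show that $f(\widehat W)\le f(W)$ for every $W\succeq0$ and, for (b), that equality at a finite value forces $W=\widehat W$.

Let $\lambda_1\ge\dots\ge\lambda_d$ and $\mu_1\ge\dots\ge\mu_d$ be the eigenvalues of $W$ and $\widehat W$, and fix orthonormal eigenbases in the same order. Suppose $\mu_k>\alpha$. Since $\widehat W=\alpha I$ on the orthogonal complement of the range of $\Phi$, the first $k$ eigenvectors of $\widehat W$ lie in that range. Their span has dimension $k$, so it contains a unit vector $v$ orthogonal to the first $k-1$ eigenvectors of $W$. Hence

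$$\alpha<\mu_k\le v^T\widehat Wv=v^TWv\le\lambda_k.$$

If $\mu_k<\alpha$, the same argument applied to $-W$ and $-\widehat W$ gives $\lambda_k\le\mu_k$. So every $\mu_k$ lies between $\alpha$ and $\lambda_k$, and $f_s(\mu_k)\le f_s(\lambda_k)$. Summing over $k$ proves (a).

Under strict unimodality, equality of the sums at a finite value forces $\mu_k=\lambda_k$ for all $k$. Then

$$0=\|W-\alpha I\|_F^2-\|\widehat W-\alpha I\|_F^2=2\|B\|_F^2+\|C-\alpha I\|_F^2,$$

so $W=\widehat W$. ∎

The eigenvalue comparison is inherent in this stronger statement. Take $\alpha=0$, let $f_s$ be the indicator of $(c,\infty)$ with $c\ge0$, and let the constraints fix $K_W$. Part (a) then says that $A$ has no more eigenvalues above $c$ than $W$ has, which is Cauchy's interlacing inequality.

**Example 2 [ITML and POLA]:** The two main examples of [1] have $f_s(t)=t-\log t$ with $\alpha=1$, and $f_s(t)=t^2$ with $\alpha=0$. Both functions are strictly unimodal, so every optimal $W^*$ is the lift of an optimal kernel matrix.

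**Other Examples:** The trace is strictly unimodal about $0$. So is $f_s(t)=\tau t+t^2$ with $\tau>0$, which [1] uses for dimensionality reduction. The rank and the constant regularizers are unimodal about $0$, so Theorem 2(a) kernelizes them too.

Finally, neither hypothesis of Theorem 2 can be weakened. The proof is a $2\times2$ example, given in the supplementary material.

**Theorem 3.** *Let $f_s$ be real-valued with global minimizer $\alpha$. If the conclusion of Theorem 2(a) holds for all data and all linear constraints, then $f_s$ is unimodal about $\alpha$. If the conclusion of Theorem 2(b) also always holds, then $f_s$ is strictly unimodal.*

## Supplementary Material

### A Proof of Theorem 3

Let $\lambda\ge0$ and let $\mu$ lie between $\alpha$ and $\lambda$. Take $d=2$, $n=1$, $\Phi=(1,0)^T$, and the constraints $\mu\le K_W\le\mu$. Choose a unit vector $u$ with $\mu=\alpha+(\lambda-\alpha)u_1^2$. Then $W=\alpha I+(\lambda-\alpha)uu^T$ has eigenvalues $\lambda$ and $\alpha$, and is feasible for (2).

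If (a) holds, then $L(\mu)=\operatorname{diag}(\mu,\alpha)$ is optimal, so $f_s(\mu)\le f_s(\lambda)$. If equality holds with $\mu\ne\lambda$, then $W$ is also optimal. It differs from $L(\mu)$ because the traces differ, so (b) fails. ∎

### B Infinite-Dimensional Feature Spaces

Let the feature space be a real Hilbert space. For the objective to be meaningful, subtract a constant so that $f_s(\alpha)=0$. Let $W$ range over the bounded positive semidefinite operators that have an orthonormal eigenbasis, and set $f(W)=\sum_jf_s(\lambda_j)\in[0,\infty]$. This class includes every $W\succeq0$ for which $W-\alpha I$ is compact. Theorems 1 and 2 hold as stated.

*Theorem 1.* Step 1 is unchanged, with additive constant $0$. In Step 2, the sign change again gives $B=0$. The eigenvalues of $A$, with multiplicity, are then among those of $W$. Hence $f(W)\ge f(A)=f(\widehat W)$, and the proof ends as before.

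*Theorem 2.* The eigenvalues of $W$ may not admit a decreasing enumeration, so we select them one at a time from a fixed orthonormal eigenbasis. Let $\mu_1\ge\dots\ge\mu_p$ be the eigenvalues of $A$ above $\alpha$, with orthonormal eigenvectors $a_1,\dots,a_p$ in the range of $\Phi$.

Suppose that $k-1$ basis vectors have been selected, where $k\le p$. Take a unit vector $v\in\operatorname{span}(a_1,\dots,a_k)$ orthogonal to them. Then $\langle v,Wv\rangle\ge\mu_k$, and $\langle v,Wv\rangle$ is a weighted average of the eigenvalues of the unselected basis vectors. One of these vectors therefore has an eigenvalue $\lambda_k\ge\mu_k$, and we select it.

Treat the eigenvalues of $A$ below $\alpha$ symmetrically. The two selections are disjoint, because their eigenvalues lie on opposite sides of $\alpha$. Unimodality and $f_s\ge0$ now give $f(\widehat W)=f(A)\le f(W)$.

Under strict unimodality, equality at a finite value forces each selected eigenvalue to equal its partner and every unselected eigenvalue to equal $\alpha$. Then $W-\alpha I$ and $\widehat W-\alpha I$ have the same finite Hilbert-Schmidt norm. The last display in the proof of Theorem 2 gives $W=\widehat W$. ∎
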